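# A short proof of the capacity of transient coding in low-rank networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent network can encode stimuli in transient trajectories, with one unit-rank term of the connectivity for each stimulus. Bondanelli and Ostojic (2018) concluded that $N$ neurons can store up to $N/\Delta^2$ random trajectories of strength $\Delta$, and that with $P$ stored trajectories the cross-talk in each readout is of order $\Delta^3\sqrt P/N$. Their derivation rests on an approximation of the dynamics and on the limiting spectrum of products of random matrices. Here we give an elementary proof that needs neither. We start with a change of basis that turns the connectivity into a feed-forward chain with weak, independent feedback. Stability below capacity follows by propagating an input along the chain, and instability above capacity follows from the randomness of a single feedback weight. The same basis shows that all stimuli can be decoded simultaneously, and gives the exact limiting law of the cross-talk. The only outside inputs are standard Gaussian tail bounds.

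## Significance statement

The number of stimuli that a linear network can encode is limited by the loss of stability. Locating this limit usually involves the spectral theory of non-symmetric random matrices. Here we show that it can be read off a short feed-forward chain hidden in the connectivity, without computing the distribution of the eigenvalues. The same chain determines how strongly the stored stimuli interfere.

## Introduction

Neural responses to different stimuli can be easier to separate during their transient phase than at steady state (Mazor and Laurent, 2005). In linear networks, large transients arise from non-normal connectivity (Ganguli et al., 2008; Goldman, 2009; Murphy and Miller, 2009). Bondanelli and Ostojic (2018) built a coding scheme on this mechanism. They began from a classical criterion for amplification (Trefethen et al., 1993; Neubert and Caswell, 1997), recalled in Appendix A, and then stored each input-output pair in a unit-rank term. Their paper has no numbered theorems. We take as its main theorem its concluding result, that this code is robust and has capacity $N/\Delta^2$.

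Their argument for robustness replaces the interfering patterns by a matrix of independent entries with the same variance, and keeps the first order in that matrix. For the capacity, they quote the limiting eigenvalue density of a product of rectangular Gaussian matrices (Burda et al., 2011). A limiting density does not exclude isolated unstable eigenvalues, so a complete proof needs two bounds, which are usually obtained by different methods.

The first bound excludes outlying eigenvalues. For square matrices with independent entries, this is done by counting paths (Geman, 1986; Bai and Yin, 1986) or by a limit theorem for the characteristic polynomial (Bordenave et al., 2022). A short argument based on Jensen's formula gives the bound up to a constant factor (Mohanty and Rajaraman, 2025). For rectangular products, one can use resolvent estimates for Kronecker random matrices (Alt et al., 2019; Bao et al., 2025). The second bound shows that eigenvalues do reach the predicted edge. It is usually deduced from the whole limiting distribution, found through Hermitization and estimates of small singular values (O'Rourke and Soshnikov, 2011) or through exact formulas for Gaussian ensembles (Akemann et al., 2021; Byun and Noda, 2025).

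Here we obtain both bounds, and the robustness of the readout, from one orthogonal change of basis. We first state the theorem and describe this basis. We then apply it to the stability of the network and to the cross-talk between trajectories. Complete proofs are given in *Methods*.

## Results

We consider the network of Bondanelli and Ostojic (2018),

$$
\dot r=-r+Jr,\qquad J=\Delta\sum_{p=1}^P u^{(p)}v^{(p)T}=\Delta UV^T. \tag{1}
$$

The entries of the $N\times P$ matrices $U$ and $V$ are independent real Gaussians of mean zero and variance $1/N$. The network is stable when all eigenvalues $\lambda_i$ of $J$ have real part below one. Stimulus $p$ sets $r(0)=v^{(p)}$, and readout $q$ then reports

$$
y_{qp}(t)=u^{(q)T}e^{t(J-I)}v^{(p)}.
$$

We write $y_p^0(t)$ for the value that $y_{pp}(t)$ would take if pattern $p$ were stored alone, and call $y_{pp}-y_p^0$ the *cross-talk*.

### Robustness and capacity

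We fix $\Delta>0$, let $N,P\to\infty$ with $P/N\to\alpha\in[0,\infty)$, and set $g=\Delta\sqrt\alpha$. An event holds *with overwhelming probability* if it fails with probability $O(N^{-c})$ for every $c>0$.

**Theorem.**

**(i) Capacity.** *For every $\epsilon>0$, with overwhelming probability,*

$$
g-\epsilon\le\max_i\operatorname{Re}\lambda_i\le\max_i|\lambda_i|\le g+\epsilon .
$$

*In particular, the network is stable if $\alpha<1/\Delta^2$ and unstable if $\alpha>1/\Delta^2$.*

**(ii) Decoding.** *For every $t_0>0$ there is a constant $C$ such that, with overwhelming probability,*

$$
\max_{p,q}\ \sup_{0\le t\le t_0}\big|y_{qp}(t)-\Delta te^{-t}\delta_{qp}\big|\le C\,\frac{\log N}{\sqrt N}.
$$

**(iii) Cross-talk.** *For fixed $p$ and $t>0$, the variable $\frac{N}{\Delta\sqrt P}\big(y_{pp}(t)-y^0_p(t)\big)$ converges in law to a centered Gaussian of variance*

$$
s^2(t)=e^{-2t}\sum_{j\ge0}g^{2j}\big(\tau_{j+1}^2+2\Delta^2\tau_{j+2}^2+\Delta^4\tau_{j+3}^2\big),\qquad \tau_n=\frac{t^n}{n!}. \tag{2}
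$$

Part (i) gives $P_{\max}=N/\Delta^2$ to leading order. A single orthonormal pair amplifies exactly when $\Delta>2$ (Appendix A), so the capacity for amplifying patterns is below $N/4$.

The signal in (ii) peaks at $t=1$. For $\Delta\ge1$ and $g\le1$, Eq. (2) gives $\Delta^2/(6e)\le s(1)\le\Delta^2$. The cross-talk at the peak is therefore of order $\Delta^3\sqrt P/N$ throughout the stable regime. The term $j=0$ alone contributes the variance

$$
\frac{\Delta^2P}{N^2}\,e^{-2}\Big(1+\frac{\Delta^2}{2}+\frac{\Delta^4}{36}\Big),
$$

which is the approximation obtained by Bondanelli and Ostojic.

### A hidden feed-forward chain

Starting from a fixed input direction, we orthogonalize its successive images under $J$. In the resulting basis the connectivity is $\Delta HR$, where $R$ is upper triangular and $H$ vanishes below its first subdiagonal. All the entries of $H$ and $R$ are independent. Among the first $\log^2N$ modes, each mode drives the next with a weight close to $g$, and all other weights are small.

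An input that travels $K\simeq\log^2N$ steps along this chain has norm at most $(g+o(1))^K$. Applying this to every coordinate direction gives $\|J^K\|\le\sqrt N\,(g+o(1))^K$. Taking $K$-th roots removes the factor $\sqrt N$ and gives the upper bound in (i).

### Instability from a single loop

Consider the feedback weight $h=H_{1k}$, with $k\le K$. The only loop of length at most $k$ that involves $h$ is $1\to2\to\cdots\to k\to1$. For every monic polynomial $f$ of degree $k$, the trace of $f(J/g)$ is therefore an affine function of $h$, with slope $k(1+o(1))^k$. Since $h$ is an independent Gaussian, this trace is very unlikely to be exponentially small in $k$.

On the other hand, once a cap is removed from the right of the unit disc, an explicit monic polynomial is exponentially small on what remains. Some eigenvalue of $J/g$ must therefore reach the cap, which gives the lower bound in (i).

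### Cross-talk as feedback from the chain

To study a readout, we take the input and output directions of the pattern as the first modes, and reduce the other patterns to a chain that starts from these modes. Activity can return to the first modes only through the top rows of $H$, whose entries are independent Gaussians of variance $1/N$. Their small size gives (ii), and summing their contributions gives (iii).

## Discussion

We obtained the capacity and the robustness of low-rank transient coding from a single reduction of the connectivity. The proof of the threshold uses only scalar tail bounds, one closed loop and one explicit polynomial.

Several ingredients come from earlier work. Reducing Gaussian matrices to independent normal and $\chi$ entries goes back to Trotter (1984) and Silverstein (1985), and was developed by Dumitriu and Edelman (2002). Krishnapur and Virág (2014) used the Hessenberg version for a single non-symmetric matrix. The simultaneous reduction of the factors of a product is standard in numerical analysis (Bojanczyk et al., 1992), and the view of recurrent networks as hidden chains is due to Ganguli et al. (2008) and Goldman (2009). Bounding eigenvalues by high powers is the strategy of Geman (1986). The existence of small monic polynomials on a truncated disc reflects the classical link between Chebyshev constants and logarithmic capacity (Ransford, 1995).

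The closest precedent we know for the lower bound is Han (2026). That work uses products of Arnoldi residuals, which are the weights of the chain, to show that the spectrum of a square matrix with independent entries is very unlikely to fit in a smaller disc. It covers non-Gaussian entries and gives much stronger probability bounds, through a considerably longer argument. The step we add is the trace identity (6). It holds for every monic polynomial of the given degree, and so controls the rightmost eigenvalue, which is the one that decides stability in continuous time.

Our proof uses Gaussian patterns, as does the original derivation of the capacity. Like that derivation, it leaves the boundary case $\alpha=1/\Delta^2$ undecided. It does not give the density of eigenvalues inside the disc, which the capacity does not require.

## Methods

### Notation and Gaussian estimates

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. In $\mathbb R^N$ or $\mathbb R^P$, let $F_j$ be the span of the coordinate vectors $e_i$ with $i\le j$. We set

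$$
\epsilon_N=\frac{\log N}{\sqrt N},\qquad K=\lceil\log^2N\rceil .
$$

Let $\chi_n$ denote the length of a standard Gaussian vector in $\mathbb R^n$. For $x\ge0$, each of the following holds with probability at least $1-2e^{-x^2/2}$ (see Vershynin, 2012, Corollary 5.35, for the last two).

- **(G1)** A standard Gaussian has modulus at most $x$.
- **(G2)** $|\chi_n-\sqrt n|\le1+x$.
- **(G3)** An $n\times m$ matrix $G$ of independent standard Gaussians satisfies $\big|\,\|Gw\|-\sqrt n\,\big|\le\sqrt m+x$ for all unit vectors $w$.

Part (i) uses only (G1) and (G2).

### Reduction to a chain

**Lemma.** *Fix $d\ge1$ and let $N>d$. There is a random orthogonal matrix $Q$, fixing $e_1,\dots,e_d$, such that $QUV^TQ^T=HR$. Here $H$ is $N\times P$, $R$ is $P\times N$, $\|H\|=\|U\|$ and $\|R\|=\|V\|$. The entries of $H$ and $R$ are jointly independent, with*

$$
\sqrt N H_{ij}\sim\begin{cases}\mathcal N(0,1)&i<j+d\\ \chi_{N-i+1}&i=j+d\\ 0&i>j+d,\end{cases}
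\qquad
\sqrt N R_{ij}\sim\begin{cases}\mathcal N(0,1)&i<j\\ \chi_{P-i+1}&i=j\\ 0&i>j.\end{cases} \tag{3}
$$

*Proof.* Start from $H=U$ and $R=V^T$, and process their columns in the order $R_1,H_1,R_2,H_2,\dots$

- For $R_j$, choose an orthogonal map $O$ of the coordinates $i\ge j$ of $\mathbb R^P$ that sends this part of the column to a nonnegative multiple of $e_j$. Replace $(H,R)$ by $(HO^T,OR)$.
- For $H_j$, choose an orthogonal map $O$ of the coordinates $i\ge j+d$ of $\mathbb R^N$ that sends this part of the column to a nonnegative multiple of $e_{j+d}$. Replace $(H,R)$ by $(OH,RO^T)$.

In each case $O$ is chosen as a function of the current column alone. If the column does not exist, or the range of coordinates is empty, we do nothing. The first move preserves $HR$, and the second conjugates it by a map fixing $e_1,\dots,e_d$. Both preserve the norms of $H$ and $R$.

No move changes a finished column, because the left multiplication mixes only rows in which finished columns vanish, and the right multiplication mixes only columns that come later in the order. The later columns undergo an orthogonal transformation determined by the current column, of which they are independent. By induction, their entries remain independent $\mathcal N(0,1/N)$ variables, independent of the current and finished columns. The current column keeps its upper entries, while its lower part is replaced by its length. This gives (3). ∎

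In particular, $RF_j\subset F_j$ and $HF_j\subset F_{j+d}$.

### Capacity of the network

We take $d=1$ and write $A=QJQ^T=\Delta HR$. Apply (G1) and (G2) with $x=\log N$ to the first $K$ columns of $H$ and $R$. With overwhelming probability, all their Gaussian entries have modulus at most $\epsilon_N$, and their $\chi$ entries satisfy

$$
H_{j+1,j}=1+O(\epsilon_N),\qquad R_{jj}=\sqrt{P/N}+O(\epsilon_N), \tag{4}
$$

uniformly in $j$.

#### Upper bound on the eigenvalues

On this event, the Gaussian entries in these columns have Frobenius norm $O(K\epsilon_N)=o(1)$. The $\chi$ entries of each matrix lie in distinct rows and columns. The restrictions of $H$ and $R$ to $F_K$ thus have norms at most $1+o(1)$ and $\sqrt\alpha+o(1)$, and the restriction of $A$ has norm at most $g+o(1)$. Since $A^je_1\in F_K$ for $j<K$, and $Q$ fixes $e_1$,

$$
\|J^Ke_1\|=\|A^Ke_1\|\le(g+o(1))^K .
$$

All the variables $\|J^Ke_i\|$ have the same law. A union bound therefore gives, with overwhelming probability,

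$$
\max_i|\lambda_i|\le\|J^K\|_F^{1/K}\le N^{1/(2K)}(g+o(1))=g+o(1). \tag{5}
$$

This proves all of (i) when $g=0$. For the lower bound we may assume $g>0$, so that $K<\min(N,P)$ for large $N$.

#### Dependence of the trace on one weight

Let $2\le k\le K$ and $h=H_{1k}$. The trace of $A^n$ is a sum over closed walks of length $n$, in which a step $j\to i$ has weight $A_{ij}$ and can raise the index by at most one.

Because $R$ is triangular, $h$ occurs only in the weights of the steps $l\to1$ with $l\ge k$. A closed walk containing such a step must also climb from $1$ to $l$. Its length is therefore at least $k$, with equality only for the $k$ cyclic shifts of $1\to2\to\cdots\to k\to1$. Along this loop $A_{j+1,j}=\Delta H_{j+1,j}R_{jj}$, and the coefficient of $h$ in $A_{1k}$ is $\Delta R_{kk}$. For every real monic polynomial $f$ of degree $k$, we obtain

$$
\operatorname{Tr}f(J/g)=c\,h+c_0,\qquad c=k\Big(\frac{\Delta}{g}\Big)^k\prod_{j=1}^kR_{jj}\prod_{j=1}^{k-1}H_{j+1,j}, \tag{6}
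$$

where $c$ and $c_0$ depend only on entries other than $h$.

By (4), there is a deterministic $\delta_N\to0$ such that $c\ge(1-\delta_N)^k$ with overwhelming probability. Conditionally on all other entries, $h$ has density at most $\sqrt{N/2\pi}$. Hence, for every $x>0$,

$$
\Pr\big(|\operatorname{Tr}f(J/g)|\le x,\ \ c\ge(1-\delta_N)^k\big)\le\frac{x\sqrt N}{(1-\delta_N)^k}. \tag{7}
$$

#### A small monic polynomial

Fix $0<a<b<1$ and define

$$
D_\eta=\{z:\ |z|\le1+\eta,\ \operatorname{Re}z\le a\},\qquad
\varphi(z)=\frac{z^n(z-a)-b^n(b-a)}{z-b}.
$$

The numerator vanishes at $b$, so $\varphi$ is a real monic polynomial of degree $n$. Every point of the compact set $D_0$ is closer to $a$ than to $b$, so that

$$
\kappa=\max_{z\in D_0}\frac{|z-a|}{|z-b|}<1 .
$$

We also have $|z-b|\ge b-a$ on $D_0$, and therefore $|\varphi|\le\kappa+b^n$ there. Fix $n$ such that $\kappa+b^n<1$. By compactness, there are $\eta>0$ and $\theta<1$ with $|\varphi|\le\theta$ on $D_\eta$. None of these choices depends on $N$.

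#### Lower bound on the rightmost eigenvalue

Take $m=\lfloor K/n\rfloor$, $k=nm$ and $f=\varphi^m$. If all eigenvalues of $J/g$ lie in $D_\eta$, then $|\operatorname{Tr}f(J/g)|\le N\theta^m$. For $x=N\theta^m$, the right-hand side of (7) is

$$
N^{3/2}\big(\theta+o(1)\big)^m .
$$

This decays faster than any power of $N$, because $m$ is of order $\log^2N$. With overwhelming probability, some eigenvalue of $J/g$ thus lies outside $D_\eta$. By (5) its modulus is at most $1+\eta$, so its real part exceeds $a$. As $a$ can be taken arbitrarily close to one, this proves (i). ∎

### Robustness of the readout

#### Isolating the relevant patterns

By symmetry it is enough to study $y_{11}$ and $y_{21}$. For $y_{11}$ we isolate the $d=2$ vectors $v^{(1)},u^{(1)}$. For $y_{21}$ we isolate the $d=4$ vectors $v^{(1)},u^{(1)},v^{(2)},u^{(2)}$. Let $T$ be the sum of the corresponding unit-rank terms of $J$.

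We change coordinates orthogonally so that the Gram–Schmidt basis of the isolated vectors becomes $e_1,\dots,e_d$. This change is independent of the remaining $P-d/2$ patterns and preserves their law. We then apply the Lemma to those patterns, which leaves $T$ and the isolated vectors unchanged. In the new coordinates,

$$
J=T+\Delta HR,
$$

where $T$ is supported on the upper-left $d\times d$ block.

By (G3), the Gram matrix of the isolated vectors is $I+O(\epsilon_N)$ with overwhelming probability. On that event the vectors are within $O(\epsilon_N)$ of $e_1,\dots,e_d$, and

$$
T=T_0+O(\epsilon_N),\qquad T_0=\Delta\sum_{i=1}^{d/2}e_{2i}e_{2i-1}^T,\qquad T_0^2=0. \tag{8}
$$

Let $v=v^{(1)}$, and let $u$ be the readout vector under study. A telescoping sum gives

$$
Z_n:=u^T(J^n-T^n)v=\Delta\sum_{i+j=n-1}u^TT^i\,HR\,J^jv,\qquad n\ge1. \tag{9}
$$

The row vector $u^TT^i$ is supported on the first $d$ coordinates, while $J^jv$ and $RJ^jv$ lie in $F_{dn}$. Let $H^{[n]}$ consist of the first $d$ rows and first $dn$ columns of $H$, and $R^{[n]}$ of the first $dn$ columns of $R$, taking all columns if there are fewer.

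By (G3), the event $\mathcal E=\{\|U\|,\|V\|\le2+\sqrt\alpha\}$ has overwhelming probability. On $\mathcal E$ the norms of $u$, $v$, $T$, $J$ and $R$ are bounded, so (9) yields

$$
|Z_n|\le C_1^n\,\|H^{[n]}\|_F\,\|R^{[n]}\|\qquad\text{for all }n\ge1, \tag{10}
$$

with $C_1$ depending only on $\Delta$ and $\alpha$.

#### Simultaneous decoding

All entries in the first $d$ rows of $H$ are Gaussian, and with overwhelming probability they all have modulus at most $\epsilon_N$. Then $\|H^{[n]}\|_F\le d\sqrt n\,\epsilon_N$ for every $n$, and (10) gives

$$
u^T(e^{tJ}-e^{tT})v=\sum_{n\ge1}\tau_nZ_n=O(\epsilon_N),
$$

uniformly for $0\le t\le t_0$. By (8), $e^{tT}=I+tT_0+O(\epsilon_N)$ on this interval. Thus $y_{11}(t)=\Delta te^{-t}+O(\epsilon_N)$ and $y_{21}(t)=O(\epsilon_N)$. A union bound over the $P^2$ pairs proves (ii). ∎

#### Law of the cross-talk

We take $d=2$ and set $\gamma=\Delta\sqrt P/N$. The variable in (iii) is $e^{-t}\sum_{n\ge1}\tau_nZ_n/\gamma$.

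By (3), each column of $R$ has mean squared norm at most $P/N$. Eq. (10) and the Cauchy–Schwarz inequality give

$$
\mathbb E\big[\mathbf 1_{\mathcal E}|Z_n|/\gamma\big]\le\frac{C_1^n}{\gamma}\sqrt{\frac{4n}{N}}\sqrt{\frac{2nP}{N}}=\frac{\sqrt8\,n\,C_1^n}{\Delta}.
$$

On $\mathcal E$, the tail of the series is therefore small in mean, uniformly in $N$. It suffices to find the limit of each finite partial sum, and then let the number of terms grow.

Let $\xi_{il}=\sqrt NH_{il}$ for $i=1,2$. These are independent standard Gaussians. The first two rows of $\Delta HR/\gamma$ equal $\xi\widetilde R$, where $\widetilde R=\sqrt{N/P}\,R$. By (3), (8) and the law of large numbers, each fixed entry converges in probability as follows:

$$
v\to e_1,\qquad u\to e_2,\qquad T\to T_0,\qquad \widetilde R\to I,\qquad J\to T_0+gS,
$$

where $Se_l=e_{l+2}$. For fixed $n$, Eq. (9) involves a bounded number of entries. Viewing $e_2^TT_0^i$ as a row of length two, we get

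$$
\frac{Z_n}{\gamma}-\sum_{i+j=n-1}e_2^TT_0^i\;\xi\;(T_0+gS)^je_1\longrightarrow0\quad\text{in probability}.
$$

Now $e_2^TT_0=\Delta e_1^T$ and $T_0^2=0$, while for $j\ge1$

$$
(T_0+gS)^je_1=g^je_{2j+1}+\Delta g^{j-1}e_{2j}.
$$

Multiplying by $\tau_n$ and summing, we find that $\sum_n\tau_nZ_n/\gamma$ converges in law to

$$
\sum_{j\ge0}g^j\Big[\tau_{j+1}\,\xi_{2,2j+1}+\Delta\tau_{j+2}\big(\xi_{2,2j+2}+\xi_{1,2j+1}\big)+\Delta^2\tau_{j+3}\,\xi_{1,2j+2}\Big],
$$

where $\xi$ now denotes an infinite array of independent standard Gaussians. Each Gaussian appears once, and the series converges in mean square. After multiplication by $e^{-t}$, its variance is (2). This proves (iii). ∎

## Supplementary information

### Appendix A

We recall the classical criterion for amplification. For any real $J$, with $J_S=(J+J^T)/2$,

$$
\frac{d}{dt}\|r\|^2=2\,r^T(J_S-I)\,r .
$$

If $\lambda_{\max}(J_S)\le1$, the norm never increases. If $\lambda_{\max}(J_S)>1$, it increases initially for an input along the leading eigenvector.

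For $J=\Delta uv^T$, with unit vectors of overlap $\rho$, we have $J_S(u\pm v)=\frac\Delta2(\rho\pm1)(u\pm v)$, and $J_S$ vanishes on the vectors orthogonal to both $u$ and $v$. Amplification thus occurs exactly when $\Delta(1+\rho)>2$, as found by Bondanelli and Ostojic. For $\rho=0$ this reads $\Delta>2$.

### Appendix B

The same calculation covers one pattern perturbed by unstructured noise, $J=\Delta uv^T+gW$. Here $g>0$ is fixed, and $u$, $v$ and the $N\times N$ matrix $W$ have independent $\mathcal N(0,1/N)$ entries.

We isolate $v$ and $u$ as before. We then process the columns of $W$ in order, using at column $j$ the move $W\mapsto OWO^T$ with $O$ acting on the coordinates $i\ge j+2$. The proof of the Lemma gives $J=T+gH$, with $H$ distributed as in (3) for $P=N$ and $d=2$. The derivation of (iii) now applies with $\Delta R$ replaced by $gI$, $\widetilde R=I$ and $\gamma=g/\sqrt N$. The change in the readout, multiplied by $\sqrt N/g$, therefore converges in law to a centered Gaussian of variance (2).
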